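# Learning the Majority Vote of Many Parties Privately

Claude

*Autonomous unpublished manuscript*

## Abstract

The majority vote of locally trained classifiers can be much more accurate than any one of them, yet a single party may be able to overturn it at every input. Does this rule out learning a differentially private classifier from the vote? We show that it does not when the $M$ local classifiers are i.i.d., with no assumption on their accuracy or margins. We release a weighted dataset that starts from very noisy votes and corrects them across a sequence of noise levels. The release is private for every ensemble and serves every class of global classifiers. For a class of VC dimension $d$, it gives excess risk $\tilde O(\epsilon^{-1}\sqrt{d/M})$ relative to the exact vote under $(\epsilon,\delta)$-privacy, which is optimal up to one logarithmic factor. For norm-bounded logistic regression under pure $\epsilon$-privacy, it gives the dimension-free rate $(\epsilon^2M)^{-1/4}$, which is optimal up to a constant.

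## 1 Introduction

Suppose that $M$ hospitals or phones have each trained a classifier on their own records. A trusted aggregator holds these classifiers and some public unlabeled data. It wants to publish one global classifier while protecting everything that any single party contributed. The obvious method is to label the public data by majority vote, train on the result, and add noise.

Hamm, Cao and Belkin (2016) examined this method and rejected it. If the other parties are tied everywhere, one party decides every label. Their excess risk bound for majority voting therefore has a term $O(\epsilon^{-2})$ that does not decrease with $M$. They switched to soft labels, given by the fraction of positive votes, and cautioned that this changes the learning task. The change can be costly: soft labels may give constant error when the vote is perfect (Sec. 3.2).

In that paper the parties sample their data independently from a common distribution, so ties are unlikely. Privacy must hold in the unlikely cases too, but accuracy need not. This leads us to ask how well the *original, majority-voted* task can be solved privately when the parties are i.i.d.

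We determine the answer up to at most one logarithmic factor. Write

$$n=\epsilon\sqrt M,\qquad L=\log(1/\delta).$$

The table gives the expected excess risk, omitting constants. Precise statements and parameter ranges are in Theorems 4–6.

| Global classifier | Privacy | Upper bound | Lower bound |
|---|---|---|---|
| VC dimension $d$ | $(\epsilon,\delta)$ | $\sqrt{dL}\,(\log n)/n$ | $\sqrt{dL}/n$ |
| VC dimension $d$ | pure | $d(\log n)/n$ | $d/n$ |
| logistic, norm at most $B$ | $(\epsilon,\delta)$ | $B\sqrt L\,(\log n)/n$ | $B\sqrt L/n$ |
| logistic, norm at most $B$ | pure | $B/\sqrt n$ | $B/\sqrt n$ |
| logistic, $\lambda$-regularized | pure | $(\log n)/(\lambda n)$ | $1/(\lambda n)$ |

Our main algorithm does not try to get individual labels right. It estimates the risk under a very noisy vote, which costs little privacy, and then estimates the change caused by each halving of the noise. This has three advantages:

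1. Privacy holds for all ensembles, and one release serves all losses and hypothesis classes.
2. Accuracy is bounded for each fixed ensemble, through a harmonic-type mean of its margins rather than a margin cutoff.
3. Excess risk $\alpha$ needs only $\tilde O(d/(\epsilon^2\alpha^2))$ i.i.d. parties. Existing label-by-label analyses lead to $\alpha^{-3}$ or $\alpha^{-4}$ in place of $\alpha^{-2}$ (Sec. 4.1).

Sec. 2 gives definitions and Sec. 3 describes the ensemble. Sec. 4 presents the algorithm and the bounds. Sec. 5 discusses earlier work and Sec. 6 concludes. Proofs and a multiclass extension are in the appendices.

## 2 Preliminary

Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/e$, with $L=\infty$ when $\delta=0$. The letters $C$ and $c$ denote positive absolute constants.

### 2.1 Differential privacy

Two ensembles are *neighbors* if they differ in one local classifier. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if

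$$\Pr[\mathcal A(H)\in E]\le e^\epsilon\Pr[\mathcal A(H')\in E]+\delta$$

for all neighbors $H,H'$ and all events $E$. The case $\delta=0$ is called pure. This definition protects the whole dataset of a party. We use two standard facts.

- **Group privacy.** If $H,H'$ differ in at most $r$ classifiers, then $\Pr[\mathcal A(H)\in E]\le e^{\epsilon r}\Pr[\mathcal A(H')\in E]+re^{\epsilon r}\delta$.
- **Composition** (Bun and Steinke, 2016). A purely $\eta$-private algorithm satisfies $\eta^2/2$-zero-concentrated privacy (zCDP). Under adaptive composition, pure parameters add, and so do zCDP parameters. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho L},\delta)$-privacy for $\delta>0$.

### 2.2 Global classifiers

We identify a global classifier with its loss function $f:\mathcal X\times\{\pm1\}\to\mathbb R$. For a class $\mathcal F$ of such functions, let $\Gamma=\Gamma(\mathcal F)$ be the least number such that

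$$E_\sigma\sup_{f\in\mathcal F}\Big|\sum_i\sigma_i\omega_i f(x_i,y_i)\Big|\le\Gamma\|\omega\|_2\tag{1}$$

for all finite sequences $(x_i,y_i)$ and real weights $\omega_i$. Here the $\sigma_i$ are independent fair signs. Taking one term shows that $|f|\le\Gamma$. By symmetrization, $T$ i.i.d. labeled samples estimate all risks in $\mathcal F$ with expected uniform error at most $2\Gamma/\sqrt T$.

We use two standard examples.

- For the 0–1 loss and VC dimension $d\ge1$, we have $\Gamma\le C\sqrt d$. Under any distribution, such a class has an $\eta$-cover in disagreement probability of size $(C/\eta)^d$ (Haussler, 1995). Apply Dudley's entropy integral with the distribution $\omega_i^2/\|\omega\|_2^2$.
- Let $\|x\|\le1$, let $l$ be 1-Lipschitz, and put $f_w(x,y)=l(yw^Tx)$. For any center $w'$, the class $\{f_w-f_{w'}:\|w-w'\|\le B\}$ has $\Gamma\le2B$ in every dimension. This follows from the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). Subtracting $f_{w'}$ changes neither minimizers nor excess risks.

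## 3 The vote of an ensemble

### 3.1 Local classifiers

The local classifiers $h_1,\dots,h_M:\mathcal X\to\{\pm1\}$ are black boxes, and $M$ is odd. Let $P$ be the empirical distribution of $N$ public auxiliary samples, and let $E_x$ denote expectation under $P$. Define

$$s(x)=\sum_{i=1}^Mh_i(x),\qquad v(x)=\operatorname{sign}s(x),\qquad R(f)=E_xf(x,v(x)).$$

We call $|s(x)|$ the *margin* at $x$. The *excess risk* of $f$ is $R(f)-\inf_{\mathcal F}R$.

The parties are *i.i.d.* if $h_1,\dots,h_M$ are independent draws from an unknown distribution on classifiers. This holds when the parties apply one training rule to independent datasets with the same distribution. It also holds when each party draws its classifier type and sample size from a common distribution. A classifier's predictions at different inputs may be arbitrarily dependent.

### 3.2 Issues of replacing the vote by soft labels

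Take three equally likely inputs $e_1/2$, $e_2/2$ and $(e_2-e_1)/2$ in $\mathbb R^2$, all with true label $+1$. Suppose the fractions of positive votes are $0.9$, $0.6$ and $0.6$. The vote is correct everywhere, and $w=(1,2)$ reproduces it.

Now minimize the soft-label logistic risk with penalty $\frac\lambda2\|w\|^2$. Put $\psi(t)=1/(1+e^{-t})$ and $t_i=w_i/2$. Subtracting the two stationarity conditions gives

$$12\lambda(t_2-t_1)+\psi(t_2)-\psi(t_1)+2\psi(t_2-t_1)=0.9 .$$

If $t_2\ge t_1$, the left side is at least 1. So the third input is misclassified for every $\lambda$, however many parties there are and before any noise is added.

### 3.3 Leveraging independence

No private algorithm can follow the vote on all ensembles, since two neighbors can have opposite votes everywhere. Independence makes such ensembles rare.

**Lemma 1.** *For i.i.d. parties, $\Pr[|s(x)|\le k]\le2k/\sqrt M$ for every $x$ and $k>0$. Hence, for every nonincreasing $\varphi\ge0$,*

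$$E\,\varphi(|s(x)|)\le\int_0^1\varphi(u\sqrt M/2)\,du .$$

*Proof.* Let $t$ be a possible value of $s(x)$ with $|t|\le M/2$, and put $r=(M+t)/2$. The probability of $r$ positive votes is largest when each vote is positive with probability $r/M$. Stirling's bounds then give

$$\Pr[s(x)=t]\le\sqrt{\frac M{2\pi r(M-r)}}\le\frac1{\sqrt M}.\tag{2}$$

There are at most $2k$ odd integers in $[-k,k]$. This proves the first claim for $k\le M/2$, and for larger $k$ it is trivial. Thus $|s(x)|$ stochastically dominates a uniform variable on $[0,\sqrt M/2]$, which gives the second claim. ∎

The lemma bounds the fraction of near-ties only on average. When predictions are dependent, all inputs can be nearly tied at once, so an algorithm has to adapt to the ensemble it receives.

## 4 Learning a private classifier from the vote

### 4.1 First attempt: one noise level

We first estimate what existing methods give when combined with Lemma 1. These calculations are informal, ignore logarithms, and are not used later.

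Labeling $T$ inputs by noisy votes (Papernot et al., 2018) takes noise of size $\sqrt T/\epsilon$. This flips a fraction of about $\sqrt T/n$ of the labels. Balancing against the sampling error $\sqrt{d/T}$ gives $(d/n^2)^{1/4}$.

The sparse vector method of Bassily, Thakkar and Thakurta (2018) pays only for inputs with margin below a cutoff $k$, and abstains on them. Even if there are only $Tk/\sqrt M$ such inputs, it needs $\epsilon^2k^2\gtrsim Tk/\sqrt M$. It then loses a fraction $T/n^2$ of the labels, and balancing gives $(d/n^2)^{1/3}$.

In both cases, the lost labels create a bias that more samples cannot average away.

### 4.2 A better approach: correcting across noise levels

For $b>0$, define a noisy vote and its risk by

$$\pi_b(y|x)=\psi(b\,y\,s(x)),\qquad R_b(f)=E_x\sum_y\pi_b(y|x)f(x,y).$$

This vote differs from $v(x)$ with probability at most $e^{-b|s(x)|}$. Set

$$(p,a)=\begin{cases}(1,\ \epsilon/105)&\text{if }\delta=0,\\ (2,\ \epsilon/(105\sqrt L))&\text{if }\delta>0.\end{cases}$$

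Let $a_j=2^{-j}a$, and let $J\ge0$ be the least integer with $a_JM\le1$. For $j<J$, define

$$\nu_j(x,y)=P(x)\,\pi_{a_j}(y|x)\,\pi_{a_{j+1}}(-y|x),\qquad D_jf(x,y)=f(x,y)-f(x,-y).$$

For the last level, put $\nu_J(x,y)=P(x)\pi_{a_J}(y|x)$ and $D_Jf=f$. Let $q_j>0$ be the total mass of $\nu_j$.

For $j<J$, the measure $\nu_j$ records the cases in which independent votes at adjacent noise levels disagree. Agreements contribute nothing to the difference of the two risks, so $\sum_{x,y}\nu_jD_jf=R_{a_j}(f)-R_{a_{j+1}}(f)$. Telescoping gives

$$R_a(f)=\sum_{j=0}^J\sum_{x,y}\nu_j(x,y)D_jf(x,y).\tag{3}$$

We estimate each level by sampling. A **probe at level $j$** is a triple $(x,y,z)$ with

$$(x,y)\sim\nu_j/q_j,\qquad z=q_j\xi,\qquad \xi=\tfrac{24}{25}e^{\zeta},$$

where $\zeta$ is an independent Laplace variable with density $\frac52e^{-5|\zeta|}$. We have $E\xi=1$, and both $E\xi^4$ and $E\xi^{-2}$ are finite. Thus $zD_jf(x,y)$ is an unbiased estimate of level $j$ in (3).

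To see why this helps, consider the level with noise of size $k=1/a_j$. Its mass is at most about $k/\sqrt M$ on average. A probe costs about $1/k$ in privacy, so for $\delta>0$ we can afford about $\epsilon^2k^2$ probes. The error at this level is then of order $(k/\sqrt M)/(\epsilon k)=1/n$, whatever $k$ is. A pilot round lets us divide the budget according to the actual masses.

> **Algorithm 1: Private release of the majority-voted risk**
>
> *Input:* $h_1,\dots,h_M$, auxiliary samples, $\epsilon$, $\delta$.
>
> 1. Take one probe at each level $j=0,\dots,J$, and call its weight $z_j$.
> 2. Set $\tau_j=2^{-pj/2}z_j\big/\sum_i2^{-pi/2}z_i$ and $T_j=\lceil2^{pj}\tau_j\rceil$.
> 3. At each level $j$, take $T_j$ fresh probes $(x_{jt},y_{jt},z_{jt})$.
> 4. Release these probes. They define the weighted risk
> $$\hat R(f)=\sum_{j=0}^J\frac1{T_j}\sum_{t=1}^{T_j}z_{jt}D_jf(x_{jt},y_{jt}).$$

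The algorithm runs in polynomial time and uses $O(1+(\epsilon M)^p)$ probes. Anyone can then compute a minimizer $f_p$ of $\hat R$ over a class of their choice. We assume that the minimum is attained.

For the 0–1 loss, $D_jf=2f-1$ when $j<J$, so this is one empirical risk minimization (ERM) with positive weights. For the logistic loss, $D_jf_w=-yw^Tx$ when $j<J$, so the problem is convex. For other convex losses it need not be convex.

### 4.3 Privacy and performance

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-private, including when $\delta=0$.*

The next result also needs no assumption on the parties.

**Theorem 3.** *Fix any ensemble and any class $\mathcal F$, and let $\Phi=E_x(1+a|s(x)|)^{-p/2}$. Over the randomness of Algorithm 1,*

$$\Big(E\sup_{f\in\mathcal F}|\hat R(f)-R(f)|^4\Big)^{1/4}\le C\,\Gamma\,\Phi .$$

*In particular, the expected excess risk of $f_p$ is at most $2C\Gamma\Phi$.*

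Up to a constant, this is the guarantee that $\Phi^{-2}$ random samples with *exact* majority labels would give. For $\delta>0$, that number is the squared harmonic mean of $1+a|s(x)|$. Combining this with Lemma 1 gives our main upper bounds.

**Theorem 4.** *Let the parties be i.i.d., and take expectations over the parties and the algorithm.*

*(a) For $\delta=0$, the expected excess risk of $f_p$ is at most $C\Gamma/\sqrt n$.*

*(b) For $\delta>0$, it is at most $C\Gamma\sqrt L\log(2+n)/n$.*

*(c) Let $\delta=0$, $\lambda>0$ and $\|x\|\le1$, and let $l$ be convex and 1-Lipschitz. Put $R^\lambda(w)=R(f_w)+\frac\lambda2\|w\|^2$, and let $w_p$ minimize $\hat R(f_w)+\frac\lambda2\|w\|^2$. Then*

$$E\big[R^\lambda(w_p)-\min_wR^\lambda(w)\big]\le\frac{C\log(2+n)}{\lambda n}.$$

Suppose that the auxiliary samples are i.i.d. from a population and independent of the ensemble. Parts (a) and (b) then hold for the population risk with an extra $O(\Gamma/\sqrt N)$, by symmetrization. Part (c) holds with an extra $O(1/(\lambda N))$, by Theorem 1 of Sridharan, Shalev-Shwartz and Srebro (2008). That theorem says that, with probability $1-\beta$, every $w$ has regularized population excess at most twice its empirical excess plus $C\log(e/\beta)/(\lambda N)$.

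Consequently, for the population risk and any reference $w_0$,

$$E[R(f_{w_p})-R(f_{w_0})]\le\frac\lambda2\|w_0\|^2+\frac{C\log(2+\epsilon\sqrt M)}{\lambda\epsilon\sqrt M}+\frac C{\lambda N}.$$

This bound concerns the same risk and the same privacy notion as the majority-voting bound of Hamm et al. Their constant gap is replaced by a term that vanishes with $M$ and does not involve the dimension.

### 4.4 Optimality

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following holds for $\delta\le c_0/M$. In each case below there is a distribution $P$ on which every $(\epsilon,\delta)$-private algorithm has at least the stated expected excess risk, for some distribution of i.i.d. parties.*

*(a) For any class of VC dimension $d\ge1$ and the 0–1 loss, even with outputs outside the class: $c\min\{1,\ d/n,\ \sqrt{dL}/n\}$.*

*(b) For logistic regression over $\|w\|\le B$ in dimension $\lceil n\rceil$, with $n\ge\max\{1,B^2\}$ and outputs in this ball: $cB\min\{1/\sqrt n,\ \sqrt L/n\}$.*

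*(c) For the regularized logistic risk $R^\lambda$ in dimension $\lceil1/\lambda\rceil$, with $\lambda\le1$ and $\delta=0$: $c\min\{1,\ 1/(\lambda n)\}$.*

In the hard ensembles, most parties report a constant classifier chosen by a coin flip. These parties nearly cancel with probability about $k/\sqrt M$. The vote is then decided by about $k$ informative parties, which are too few for it to be released privately.

### 4.5 Extensions

Under pure privacy, a small class that is known in advance allows a faster rate than Theorem 4(a).

**Theorem 6.** *For a finite class $\mathcal F$ with losses in $[0,1]$, there is a purely $\epsilon$-private algorithm whose expected excess risk for i.i.d. parties is at most $C\log(2|\mathcal F|)/n$.*

Applying this to a $1/(2+n)$-cover of a VC class under $P$ gives $Cd\log(2+n)/n$. This matches Theorem 5(a) up to the logarithm. Appendix B extends Algorithm 1 to plurality voting.

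## 5 Related work

The model, and the comparison of hard and soft labels, are due to Hamm et al. (2016). The PATE framework (Papernot et al., 2017, 2018) releases noisy votes and uses large margins to reduce the privacy cost. The closest theoretical work is that of Bassily et al. (2018), who pay only for unstable votes, and Liu et al. (2021), who obtain faster rates and also compare the student with the infinite-ensemble vote. Their guarantees rely on accurate teachers or on noise or margin conditions. We compare with the vote of the actual ensemble and need none of these. Jiang, Zhang and Joshi (2024) optimize the private release of a single majority of private voters.

Telescoping over approximation levels, with sample sizes chosen from a pilot run, is the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008). Ghazi et al. (2024) used telescoping over batch sizes to reduce the bias of private gradient estimates. Hillebrand et al. (2026) debias functions of noisy counts by postprocessing at one noise level. Our contribution is to take the privacy noise itself as the level and to sample only disagreements. This makes the costly levels light and the heavy levels cheap.

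Adapting to typical inputs while keeping worst-case privacy goes back to smooth sensitivity (Nissim, Raskhodnikova and Smith, 2007). Theorem 6 combines that idea with the exponential mechanism (McSherry and Talwar, 2007). Our lower bounds use fingerprinting (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015) and the replication argument of Steinke and Ullman (2016). The additional step is to place such an instance inside a random tie.

## 6 Conclusion

Majority voting by independent parties can be learned privately despite its constant sensitivity. Under $(\epsilon,\delta)$-privacy, $M$ parties support the same uniform error bound as about $\epsilon^2M$ exactly labeled samples, up to logarithms.

A factor of $\log n$ remains open in four of the five rates in our table. The auxiliary data are not protected, the constants are not optimized, and we have not evaluated the method experimentally.

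## A Proofs

### A.1 Proof of Theorem 2

Replacing one classifier changes $s(x)$ by at most 2. Since $\log\psi$ is 1-Lipschitz, $\log\pi_b(y|x)$ changes by at most $2b$. Hence $\log\nu_j(x,y)$ changes by at most $3a_j$ on the support of $P$, and so does $\log q_j$.

The draw from $\nu_j/q_j$ is therefore purely $6a_j$-private. The value $\log z$ is a constant plus $\log q_j$ plus Laplace noise of scale $1/5$, so it is purely $15a_j$-private. A probe at level $j$ is thus purely $21a_j$-private.

The pilot round has $\sum_j2^{-pj}\le2$. For every outcome of the pilot, the second round has

$$\sum_jT_j2^{-pj}\le\sum_j\tau_j+\sum_j2^{-pj}\le3 .$$

We compose the two rounds. For $p=1$, the pure parameter is at most $5\cdot21a=\epsilon$. For $p=2$, the zCDP parameter is at most $\rho=\frac52(21a)^2=\epsilon^2/(10L)$, and

$$\rho+2\sqrt{\rho L}\le\epsilon/10+2\epsilon/\sqrt{10}\le\epsilon .\qquad∎$$

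### A.2 Proof of Theorem 3

**Bias.** Since $|f|\le\Gamma$ and $e^{-t}\le(1+t)^{-p/2}$ for $t\ge0$,

$$|R_a(f)-R(f)|\le2\Gamma\,E_xe^{-a|s(x)|}\le2\Gamma\Phi .\tag{4}$$

**Masses.** If two noisy votes disagree, one of them differs from $v(x)$. Thus

$$q_j\le2E_xe^{-a_j|s(x)|/2}.\tag{5}$$

This also holds for $j=J$, because $q_J=1$ and $a_J|s(x)|\le1$. Next, for all $t\ge0$,

$$\sum_{j\ge0}2^{-pj/2}e^{-2^{-j-1}t}\le C(1+t)^{-p/2}.$$

For $t\le1$, this follows by summing a geometric series. For $t>1$, bound the exponential by 1 when $2^j\ge t$, and by $4^{j+1}/t^2$ when $2^j<t$. Both resulting geometric sums are $O(t^{-p/2})$.

Put $\mu_j=2^{-pj/2}q_j$. Taking $t=a|s(x)|$ and averaging over $x$ gives

$$\sum_j\mu_j\le C\Phi .\tag{6}$$

**Weights.** Let $V=\sum_{j,t}(z_{jt}/T_j)^2$, and write the pilot weights as $z_j=q_j\xi_j$. Minkowski's inequality and $T_j\ge2^{pj}\tau_j$ give

$$\big(E[V^2\mid\text{pilot}]\big)^{1/2}\le C\sum_j\frac{q_j^2}{T_j}\le C\sum_j\frac{\mu_j^2}{\tau_j}=C\sum_{i,j}\mu_i\mu_j\frac{\xi_i}{\xi_j}.$$

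The second moment of each ratio $\xi_i/\xi_j$ is bounded by an absolute constant. Applying Minkowski's inequality again, and then (6), yields

$$(EV^2)^{1/2}\le C\Phi^2 .\tag{7}$$

**Deviation.** Given the pilot, the summands of $\hat R$ are independent, and $\hat R$ has mean $R_a$ by (3). Let

$$W=\sup_f\Big|\sum_{j,t}\sigma_{jt}\frac{z_{jt}}{T_j}D_jf(x_{jt},y_{jt})\Big|,$$

with independent fair signs $\sigma_{jt}$. Symmetrization gives $E\sup_f|\hat R(f)-R_a(f)|^4\le16\,EW^4$.

Now condition on all probes. Splitting each $D_jf$ into its at most two terms and applying (1) gives $E_\sigma W\le2\Gamma\sqrt V$. Kahane's inequality says that the $L^4$ norm of a Rademacher sum in any normed space is at most $C$ times its $L^1$ norm (Ledoux and Talagrand, 1991, Theorem 4.7). Hence $EW^4\le C\Gamma^4EV^2$.

Together with (7) and (4), this proves the first claim. The second follows because the excess risk of $f_p$ is at most $2\sup_f|\hat R(f)-R(f)|$. ∎

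### A.3 Proof of Theorem 4

Put $A=a\sqrt M/2$. By Lemma 1, for every $x$,

$$E(1+a|s(x)|)^{-1/2}\le\frac2{\sqrt A},\qquad E(1+a|s(x)|)^{-1}\le\frac{\log(1+A)}A .\tag{8}$$

Parts (a) and (b) follow by averaging Theorem 3 over the ensemble.

For (c), fix the ensemble. Let $w^*$ minimize $R^\lambda$, and put $\Delta=R^\lambda(w_p)-R^\lambda(w^*)$. Strong convexity of $R^\lambda$ and the definition of $w_p$ give

$$\|w_p-w^*\|^2\le2\Delta/\lambda,\qquad\Delta\le(R-\hat R)(f_{w_p}-f_{w^*}).$$

If $t<\Delta\le2t$, then $|R-\hat R|$ exceeds $t$ somewhere on the class

$$\{f_w-f_{w^*}:\|w-w^*\|\le2\sqrt{t/\lambda}\},$$

which has $\Gamma\le4\sqrt{t/\lambda}$. Theorem 3 and Markov's inequality give

$$\Pr[t<\Delta\le2t]\le C\Phi^4/(\lambda t)^2 .$$

Summing over $t=2^k\Phi^2/\lambda$ for $k\ge0$ shows that $E\Delta\le C\Phi^2/\lambda$.

Since $p=1$, Jensen's inequality gives $\Phi^2\le E_x(1+a|s(x)|)^{-1}$. Averaging over the ensemble with the second bound in (8) completes the proof. ∎

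### A.4 Lemma 7

**Lemma 7.** *Let $\mathcal X=\{1,\dots,d\}$, $\delta\le c_0/M$, and $\kappa=\min\{d,\sqrt{dL}\}/\epsilon$. Consider any $(\epsilon,\delta)$-private algorithm with output $\hat v\in\{\pm1\}^d$, and let $\mathrm{err}$ be the fraction of inputs on which $\hat v\ne v$. For some distribution of i.i.d. parties,*

$$E\,\mathrm{err}\ge c\min\{1,\kappa/\sqrt M\}.$$

*Proof.* We use the standard estimate that a sum $Z$ of $M'$ independent fair signs satisfies

$$\Pr[|Z|\le t]\ge ct/\sqrt{M'}\qquad\text{for }1\le t\le\sqrt{M'}.\tag{9}$$

Choose absolute constants $\gamma,c_0>0$ small and $d_0$ large so that

$$\gamma\sqrt{d_0}\ge32,\qquad\sqrt{\gamma+8\gamma^2}+d_0^{-1/2}+8\gamma+6\sqrt{c_0}\le\tfrac1{32}.\tag{10}$$

**Case 1: $d\le d_0$ or $M\le1024$.** Let each party report a constant classifier with a fair sign, and let $s$ be the sum of the signs. Fix a coordinate $j$ and put $b_t=\Pr[\hat v_j=1\mid s=t]$.

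Let $t$ be odd with $1\le t\le\min\{1/\epsilon,\sqrt M\}$. Flipping $t$ random positive signs turns a uniform ensemble with sum $t$ into a uniform ensemble with sum $-t$. Group privacy gives $b_t\le eb_{-t}+et\delta$, so

$$(1-b_t)+b_{-t}\ge1/e-t\delta\ge1/4 .$$

The sums $t$ and $-t$ are equally likely. By (9), $E\,\mathrm{err}\ge c\min\{1,1/(\epsilon\sqrt M)\}$, which suffices in this case.

**Case 2: $d>d_0$ and $M>1024$.** Set

$$k=\min\{\gamma\kappa,\sqrt M\}\ge32,\qquad m=\max\{1,\lceil8\epsilon k/L\rceil\}.$$

Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $u_1,\dots,u_m\in\{\pm1\}^d$ with all entries independent and $E[u_i\mid\theta]=\theta$.

Each party independently receives a *role*. With probability $k/M$, it receives a uniform index $i$ and reports $u_i$. Otherwise it receives a fair sign and reports that constant classifier. Given $u=(u_1,\dots,u_m)$, the parties are i.i.d. It therefore suffices to bound the error on average over $u$.

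Let $r_i$ be the number of parties with index $i$, let $r=\sum_ir_i$, and let $Z$ be the sum of the constant signs. Define

$$G=\{k/2\le r\le2k,\ \ |Z|\le k/4\}.$$

Chebyshev's inequality gives the first condition probability at least $7/8$. By (9), $\Pr[G]\ge ck/\sqrt M$. The event $G$ depends only on the roles, which are independent of $(\theta,u)$. We will show that $E[\mathrm{err}\mid G]\ge1/32$.

*The vote is correlated with $\theta$.* Fix roles in $G$. The variable $Y_j=\sum_ir_iu_{ij}/r$ lies in $[-1,1]$ and has mean $\theta_j$ given $\theta$. Since $|Z|\le r/2$, we have $v_j=1$ when $Y_j>1/2$, and $v_j=-1$ when $Y_j<-1/2$.

Let $g(t)=E[v_j\mid\theta_j=t]$, which is nondecreasing. Markov's inequality applied to $1\mp Y_j$ gives $g(t)\ge4t-3$ and $g(-t)\le3-4t$. Therefore

$$E[\theta_jv_j]=\frac12\int_0^1t\,\big(g(t)-g(-t)\big)\,dt\ge\frac34\int_{3/4}^1(4t-3)\,dt=\frac3{32}.\tag{11}$$

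*The private output is only weakly correlated with $\theta$.* Keep the roles fixed and put $A_i=\langle\hat v,u_i-\theta\rangle$. The posterior mean under the uniform prior is $E[\theta\mid u]=\sum_iu_i/(m+2)$. Also, $\hat v$ is independent of $\theta$ given $u$. Hence

$$\sum_iEA_i=(m+2)E\langle\hat v,\theta\rangle-mE\langle\hat v,\theta\rangle=2E\langle\hat v,\theta\rangle .\tag{12}$$

Replace $u_i$ by a fresh draw given $\theta$, and let $\hat v'$ be the resulting output. At most $r_i$ classifiers change. Given $\theta$, the output $\hat v'$ is independent of $u_i$, so Hoeffding's inequality gives $\Pr[\langle\hat v',u_i-\theta\rangle>t]\le e^{-t^2/(2d)}$ for $t\ge0$. Applying group privacy conditionally on all the vectors, and then averaging, gives

$$\Pr[A_i>t]\le\min\{1,e^{\epsilon r_i-t^2/(2d)}\}+r_ie^{\epsilon r_i}\delta .$$

Since $A_i\le2d$, integration over $0\le t\le2d$ yields

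$$EA_i\le\sqrt{2d\epsilon r_i}+\sqrt{\pi d/2}+2d\,r_ie^{\epsilon r_i}\delta .\tag{13}$$

Now average over the roles in $G$. We have $\sum_i\sqrt{r_i}\le\sqrt{2mk}$. Given $(r,Z)$, each $r_i$ is binomial with parameters $r$ and $1/m$, so

$$E\Big[\sum_ir_ie^{\epsilon r_i}\,\Big|\,r,Z\Big]=re^\epsilon\Big(1+\frac{e^\epsilon-1}m\Big)^{r-1}\le6k\,e^{4\epsilon k/m}.$$

By (12) and (13),

$$\frac1dE[\langle\hat v,\theta\rangle\mid G]\le\sqrt{\frac{\epsilon km}d}+\frac m{\sqrt d}+6k\delta\,e^{4\epsilon k/m}.$$

By the choice of $k$ and $m$, the first term is at most $\sqrt{\gamma+8\gamma^2}$ and the second is at most $d_0^{-1/2}+8\gamma$. The third is zero if $\delta=0$, and otherwise is at most $6k\sqrt\delta\le6\sqrt{c_0}$. By (10), their sum is at most $1/32$.

Finally, $\mathrm{err}\ge\langle v-\hat v,\theta\rangle/(2d)$. With (11), this gives $E[\mathrm{err}\mid G]\ge1/32$, and hence $E\,\mathrm{err}\ge ck/\sqrt M$. ∎

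### A.5 Proof of Theorem 5

(a) Let $P$ be uniform on $d$ shattered points. The best classifier has risk zero, so the excess risk equals $\mathrm{err}$. Lemma 7 gives the claim.

For (b) and (c), let $P$ be uniform on the standard basis of $\mathbb R^d$, with $d$ the stated dimension. Let $l$ be the logistic loss. We apply Lemma 7 to $\hat v_j=\operatorname{sign}w_j$, where $w$ is the output and $\operatorname{sign}0=1$.

(b) Put $\beta=B/\sqrt d\le1$ and $w^*=\beta v$. Convexity of $l$ and $\|w\|\le B=\|w^*\|$ give

$$R(f_w)-R(f_{w^*})\ge|l'(\beta)|\,\frac{B^2-\langle w,w^*\rangle}{\beta d}\ge|l'(\beta)|\,\frac{\|w-w^*\|^2}{2\beta d}\ge\frac{\beta\cdot\mathrm{err}}{2(1+e)}.$$

The last step holds because each wrong sign contributes at least $\beta^2$ to $\|w-w^*\|^2$. Since $n\le d\le2n$, Lemma 7 gives the claim.

(c) We have $R^\lambda(w)=\sum_j\varphi(v_jw_j)$, where $\varphi(t)=l(t)/d+\lambda t^2/2$. For $t\le0$, $\varphi(t)\ge\varphi(0)$. Using $l'(0)=-1/2$, $l''\le1/4$ and $\lambda d\le2$,

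$$\varphi(0)-\min\varphi\ge\frac1{8\lambda d^2+2d}\ge\frac1{18d}.$$

So the excess risk is at least $\mathrm{err}/18$. Lemma 7 with $\kappa=d/\epsilon\ge1/(\lambda\epsilon)$ finishes the proof. ∎

### A.6 Proof of Theorem 6

Set $k=\lceil\log_2|\mathcal F|\rceil+2$ and $b=\epsilon/(18k)$. Put

$$q=E_xe^{-b|s(x)|},\qquad\Delta(f)=R_b(f)-\min_{\mathcal F}R_b .$$

Output $f\in\mathcal F$ with probability proportional to $(q+\Delta(f))^{-k}$.

**Privacy.** Since $\psi'(t)\le e^{-|t|}$, replacing one classifier changes each $R_b(f)$ by at most $2be^{2b}q\le3bq$. Thus $\Delta(f)$ grows by at most $6bq$, and $q$ grows by at most $(e^{2b}-1)q\le3bq$. So $q+\Delta(f)$ changes by a factor of at most $e^{9b}$, in either direction by symmetry. Each output probability changes by a factor of at most $e^{18bk}=e^\epsilon$.

**Accuracy.** For $t\ge1$, the output satisfies

$$\Pr[\Delta(f)>tq]\le|\mathcal F|(1+t)^{-k}\le(1+t)^{-2}.$$

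Hence $E\Delta(f)\le3q/2$. Since $|R_b-R|\le q$ on $\mathcal F$, the expected excess risk for a fixed ensemble is at most $7q/2$. By Lemma 1, $Eq\le2/(b\sqrt M)=36k/n$. ∎

## B Private plurality voting with several classes

Suppose there are $K$ labels. Let $s_y(x)$ count the votes for label $y$, and let $v(x)$ be a label with the most votes. Let $g(x)$ be the gap between the two largest counts. Take $\pi_b(y|x)\propto e^{bs_y(x)}$.

For $j<J$, a probe now contains two distinct labels $y\ne y'$, with

$$\nu_j(x,y,y')=P(x)\,\pi_{a_j}(y|x)\,\pi_{a_{j+1}}(y'|x),\qquad D_jf=f(x,y)-f(x,y').$$

Level $J$ and the rest of Algorithm 1 are unchanged, and identity (3) still holds.

**Privacy.** Replacing a classifier changes each count by at most 1, so $\log\pi_b$ changes by at most $2b$. This is the only property of $\pi_b$ used in Appendix A.1. Theorem 2 therefore holds with the same constants.

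**Fixed ensembles.** Put $\bar g=g/(1+\log K)$. Since $\min\{1,t\}\le t^{1/(1+\log K)}$,

$$1-\pi_b(v(x)|x)\le\min\{1,Ke^{-bg(x)}\}\le e\cdot e^{-b\bar g(x)}.$$

Thus (4) and (5) hold with $\bar g$ in place of $|s|$ and an extra factor $e$. Theorem 3 follows with $\Phi=E_x(1+a\bar g(x))^{-p/2}$ and an absolute constant.

**Independent parties.** If $g(x)\le k$, then some two labels have counts differing by at most $k$ and totaling at least $M/K$. For a fixed pair of labels, conditional on their total $M'$, the difference is a sum of $M'$ i.i.d. signs. Bound (2) holds for either parity of $M'$, so this difference lies in $[-k,k]$ with probability at most $2(k+1)/\sqrt{M'}$. A union bound over pairs gives

$$\Pr[g(x)\le k]\le K^{5/2}(k+1)/\sqrt M .$$

Hence Lemma 1 holds for $g(x)+1$, with $K^{5/2}$ in place of 2. Since $a\le1$, we also have $1+ag\ge\frac12(1+a(g+1))$. Parts (a) and (b) of Theorem 4 follow, with constants depending only on $K$.
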